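# IDEAL LOCALIZED MODEL SELECTION WITH AN UNRESTRICTED PREFERENCE REGION

Claude

*Autonomous unpublished manuscript*

The ideal localized selection uses, at each design point, the candidate procedure with the smallest risk there. We ask how closely its performance can be approached when nothing is assumed about the preference regions or the smoothness of the regression function. For least squares with regressors of full support, there is a dichotomy. If the models are mutually orthogonal once their common part is removed, the minimax risk over functions with norm at most $L$ and ideal risk at most $r$ is asymptotically $L\sqrt r$. For every other family of models, uniformly consistent estimation is impossible, even when the ideal risk is nearly parametric. The upper bound does not depend on the number or dimensions of the models, and it extends to pairs such as a linear fit and a smoothing spline.

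## 1. INTRODUCTION

Yang (2008) proposed letting the choice among regression procedures vary with location. His target is the estimator that uses each procedure on its *preference region*, the set where its pointwise risk is smallest. His risk bound requires that region to be well approximated by a class of sets of limited entropy. The region is determined by the unknown regression function, so this requirement is hard to check. Can it be dropped?

Two considerations point in opposite directions.

1. There are $M^n$ ways to assign $M$ candidates to $n$ points. If the candidates were arbitrary fixed functions, the truth could jump among them at random. The ideal selection would then be perfect, yet no estimator would be consistent.
2. In practice the candidates are fitted to data from the very function being estimated. If that function jumps erratically between two fits, it pulls them toward each other, and neither remains accurate. A small ideal risk is therefore itself a restriction on the function.

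We determine when the second effect prevails, and how strong it is.

Let $Y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$. The design points are distinct, and the errors are independent $N(0,\sigma^2)$ with known $\sigma>0$. We identify functions with their vectors of values and write $\langle a,b\rangle=n^{-1}\sum_i a(i)b(i)$, $\|a\|_p^p=n^{-1}\sum_i|a(i)|^p$, and $\|a\|=\|a\|_2$. The candidates are linear estimators $\hat f_j=S_jY$, $j=1,\dots,M$, with $M\ge2$. The risk of an estimator and the ideal risk are

$$R(\hat f;f)=E\|\hat f-f\|^2,\qquad R^*(f)=\frac1n\sum_{i=1}^n\min_{j}E(\hat f_j(i)-f(i))^2 .$$

Our object is the minimax risk

$$\mathcal R_n(r,L)=\inf_{\hat f}\sup_{f\in\Theta}R(\hat f;f),\qquad \Theta=\{f\in\mathbb R^n:R^*(f)\le r,\ \|f\|\le L\},$$

where the infimum is over all estimators. In asymptotic statements, $\sigma$ and $L>0$ are fixed and

$$r_n\to0,\qquad nr_n\to\infty. \tag{1}$$

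Section 2 gives two illustrations, and Section 3 reviews earlier work. Section 4 constructs the estimators and finds the exact asymptotic minimax risk. Section 5 classifies the families of linear models for which it tends to zero. Section 6 concludes, and the Appendix contains the proofs.

## 2. TWO ILLUSTRATIONS

### 2.1. Two Simple Regressions

Split the design into equal halves, and let $0\le\eta<1$. Regressor $a$ equals $1$ on the first half and $\eta$ on the second; for regressor $b$ the values are reversed. The candidates regress $Y$ on $a$ and on $b$, respectively. Draw a regression vector $F$ with independent entries, equal to $\eta L$ with probability $\alpha$ and to $L$ otherwise. Every $F(i)$ is then either $La(i)$ or $Lb(i)$.

Suppose $\eta>0$ and $\alpha=\eta/(1+\eta)$. The projections of $EF$ on the two regressors are exactly $La$ and $Lb$, so $ER^*(F)\le2(\sigma^2+L^2)/n$. Yet only $Y_i$ carries information about $F(i)$, so the Bayes risk is a positive constant. Any fixed positive correlation thus puts the ideal selection out of reach in this example.

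Suppose instead that $\eta=0$ and $\alpha$ is small. The projections are now $(1-\alpha)La$ and $(1-\alpha)Lb$. The ideal risk is about $\alpha^2L^2$, and the Bayes risk is about $\alpha L^2\approx L\sqrt{R^*}$. We will see that this is asymptotically the worst that can happen for orthogonal models.

### 2.2. Three Nested Models

Split the design into three equal groups. The first candidate fits one overall mean. The second fits one mean to groups 1 and 2 and another to group 3. The third fits a mean to each group.

On group 1, let $F$ take the values $0$ and $2$ independently with equal probability. Let it equal $3$ on group 2 and $-4$ on group 3. Apart from errors of order $n^{-1/2}$, the first two candidates equal $0$ and $2$ on group 1, and the third is exact on the other groups. Again the ideal risk is of order $1/n$, while the Bayes risk is constant.

## 3. THREE EARLIER TREATMENTS OF THE IDEAL SELECTION

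### 3.1. Restricting the Regions

Yang (2008, Theorem 2) pays the entropy of a class of regions divided by the validation sample size. Optimal aggregation bounds for $N$ estimators have a remainder of order $\sigma^2(\log N)/n$ (Tsybakov, 2003; Bellec, 2018), which does not vanish for $N=M^n$. Zhou, Li, Yao, and Huang (2026) consistently identify the local winner when the conditional mean of the loss difference is continuous and nonzero at the point.

### 3.2. Replacing the Bias by a Majorant

Lepski's method and its descendants allow an arbitrary choice at each point (Lepski, Mammen, and Spokoiny, 1997; Belomestny and Spokoiny, 2007; Goldenshluger and Lepski, 2008). Their benchmarks replace a candidate's bias by a majorant, such as the largest bias over smaller windows. These benchmarks can be far larger than $R^*$.

### 3.3. Keeping the Exact Risk

Two results are closest to ours. For $S_1=0$ and $S_2=I$, Donoho and Johnstone (1994) attain $(2\log n+1)(R^*+\sigma^2/n)$; in that pair one candidate is unbiased. Devroye and Lugosi (2000) show that the ideal location-dependent bandwidth in kernel density estimation cannot be matched within a constant factor.

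Our upper bound uses the exact risk and allows every candidate to be biased. Our lower bounds identify both the optimal constant and all the least squares families, under a support condition, for which even consistency fails. We know of no earlier result of either kind.

## 4. POINTWISE SELECTION AND COMBINATION

We measure the candidates from a baseline $\hat f_0=S_0Y$, which need not be a candidate.

**Condition 1.** The operator norm of $I-S_0$ is at most 1, and $S_j=S_0+T_j(I-S_0)$ for matrices $T_j$ that satisfy, for some $0\le\delta\le1$,

$$\sum_{j=1}^M\|T_ja\|^2\le(1+\delta)\|a\|^2\quad\text{for all }a\in\mathbb R^n .$$

**Condition 2.** For all $i$ and $j$, neither $\hat f_0(i)$ nor $\hat f_j(i)-\hat f_0(i)$ has a larger variance than $\hat f_j(i)$.

There are two main cases.

*Least squares.* Let $S_0$ project on a subspace common to all the models, and take $T_j=S_j-S_0$. Condition 2 holds. If the projections $T_j$ have orthogonal ranges, Condition 1 with $\delta=0$ is Bessel's inequality. For two models, one can take $\delta$ to be the largest canonical correlation between these ranges.

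*Two commuting symmetric smoothers with eigenvalues in $[0,1]$.* In a common eigenbasis, give $S_0$ the smaller of each pair of eigenvalues. In each direction, one $T_j$ can be taken to vanish and the other has its eigenvalue in $[0,1]$, so $\delta=0$. Condition 2 follows from $S_0^2\preceq S_j^2$ and $(S_j-S_0)^2\preceq S_j^2$. This case includes Yang's motivating pair, a linear fit and a smoothing spline, for any fixed smoothing parameter.

Let $\hat g_j=\hat f_j-\hat f_0$, and let $s_j(i)$ be the known standard deviation of $\hat g_j(i)$. For $t\ge0$, the *selection estimator* is

$$\hat f^S_t(i)=\hat f_{\hat j(i)}(i),\qquad \hat j(i)\in\arg\max_{1\le j\le M}\{|\hat g_j(i)|-2ts_j(i)\}.$$

It picks the candidate farthest from the baseline, after an allowance for noise. It uses no neighborhood and no class of regions.

To reach the optimal constant we combine the candidates. For an array $h=(h_1,\dots,h_M)$ of vectors, define

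$$m(h)(i)=\max_j h_j(i)^+-\max_j h_j(i)^-,\qquad \ell(h)=\frac1{1+\delta}\sum_jT_j^\top h_j,$$

where $x^\pm=\max(\pm x,0)$. Let $\tilde g_j(i)=\operatorname{sign}(\hat g_j(i))(|\hat g_j(i)|-ts_j(i))^+$. The *combined estimator* is

$$\hat f^C_t=\hat f_0+\tfrac12\{m(\tilde g)+\ell(\tilde g)\}.$$

**THEOREM 1.** *Assume Conditions 1 and 2. For any $f\in\mathbb R^n$ and $t\ge0$, put*

$$\Delta=\|f-S_0f\|\sqrt{R^*(f)}+\frac\delta2\|f-S_0f\|^2,\qquad A_t=2(1+t)\sqrt{R^*(f)}+3\sigma e^{-t^2/4}.$$

*Then*

$$R(\hat f^S_t;f)^{1/2}\le\sqrt{8\Delta}+A_t,\qquad R(\hat f^C_t;f)^{1/2}\le\sqrt{\Delta}+A_t .$$

Neither $M$ nor any model dimension appears, and no candidate has to be consistent. The reason is easiest to see when $\delta=0$. A small ideal bias means that the selected pieces of the vectors $E\hat g_j$ carry almost all of $\|f-S_0f\|^2$. Condition 1 then leaves almost nothing for the unselected pieces. Wherever the choice matters, the right candidate usually stands out by its size.

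The threshold can be chosen from the data by the noise-splitting device of Nemirovski (2000). Draw an independent copy $\varepsilon'$ of the error vector. Compute $\hat f_t^C$ from $Y+\varepsilon'$, with error variance $2\sigma^2$, for $t=1,\dots,\lceil\sqrt{2\log(e+n)}\rceil$. Let $\hat f^C$ be the one closest to $Y-\varepsilon'$.

**COROLLARY 1.** *Assume Conditions 1 and 2, and put $\bar R=R^*(f)+\sigma^2/n$. For an absolute constant $C$ and every $f$,*

$$R(\hat f^C;f)^{1/2}\le\sqrt\Delta+C\{\bar R\log(e+\sigma^2/\bar R)\}^{1/2}.$$

For a matching lower bound, we need one direction that some candidate retains and another removes.

**Condition 3.** There are two candidates, labeled 1 and 2, and vectors $v=v_n$ with $\|v\|=1$ and $\|v\|_4=O(1)$, such that

$$\|S_1v-v\|^2+\|S_2v\|^2+n^{-1}\operatorname{tr}(S_1^\top S_1+S_2^\top S_2)=o(r_n).$$

**THEOREM 2.** *Assume (1) and Conditions 1–3, with $\delta=o(\sqrt{r_n})$. The candidates and their number may depend on $n$. Then*

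$$\mathcal R_n(r_n,L)=(1+o(1))\,L\sqrt{r_n},$$

*and $\hat f^C$ attains this risk without knowledge of $r_n$ or $L$.*

The coefficient $1/2$ of $\delta$ in $\Delta$ is also optimal. In Section 2.1, $S_0=0$ and $\delta=2\eta/(1+\eta^2)$. Lemmas 1 and 2 of the Appendix, applied to the prior there, give $\liminf_n\mathcal R_n(r_n,L)\ge(1-O(\delta))\,\delta L^2/2$ for small fixed $\delta$.

### Example

Let $x_i=i/n$. Let $S_1$ be the cubic smoothing spline minimizing $\|Y-g\|^2+\lambda\int(g'')^2$, with $\lambda$ of order $n^{-4/5}$, and let $S_2$ be the linear fit. Take $v$ to be the normalized quadratic orthogonal to the linear functions. Then $S_2v=0$ and $\|S_1v-v\|^2\le\lambda\int(v'')^2=O(\lambda)$. Also $\operatorname{tr}S_1^2=O(\lambda^{-1/4})$ (see Speckman, 1985). The minimax risk is therefore asymptotic to $L\sqrt{r_n}$ whenever $n^{-4/5}\ll r_n\ll1$.

Under absolute loss, the square root can disappear. Let $R_1^*(f)=n^{-1}\sum_i\min_jE|\hat f_j(i)-f(i)|$.

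**THEOREM 3.** *Assume Conditions 1 and 2, and suppose that $\sum_j\|T_ja\|_1\le\|a\|_1$ for all $a$. With $t=2\sqrt{\log n}$, every $f$ satisfies*

$$E\|\hat f^S_t-f\|_1\le(3+6\sqrt{\log n})R_1^*(f)+3\sigma/n .$$

*Under these assumptions, the order $\sqrt{\log n}$ cannot be improved in general by any estimator.*

This applies to regressograms on any two nested partitions, and to the sample mean paired with any doubly stochastic smoother. In both cases, let $S_0=S_1$ be the coarser procedure and take $T_1=0$, $T_2=S_2$.

## 5. CLASSIFICATION OF FAMILIES OF LINEAR MODELS

Now let the $x_i$ be i.i.d. from a distribution without atoms, independent of the errors, with regressors $Z_i=z(x_i)\in\mathbb R^d$. Fix distinct subspaces $\mathcal V_1,\dots,\mathcal V_M$ of $\mathbb R^d$. Candidate $j$ is the least squares fit with coefficient vector in $\mathcal V_j$. All risks are conditional on the design, so $\mathcal R_n$ is random.

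**Condition 4.** $E|Z|^4<\infty$, the matrix $\Sigma=EZZ^\top$ is nonsingular, and $P\{(h^\top Z)(q^\top Z)<0\}>0$ whenever $h$ and $q$ are linearly independent.

The last requirement holds if $Z$ has a positive density near the origin. It also holds if $Z$ consists of an intercept and a vector with an everywhere positive density.

**DEFINITION 1.** *Let $\mathcal V_0=\bigcap_j\mathcal V_j$. The models form an orthogonal sunflower if the spaces $\mathcal V_j\ominus\mathcal V_0$ are mutually orthogonal. Complements and orthogonality refer to the inner product $\beta^\top\Sigma\beta'$.*

For subsets of orthogonal regressors, this says that all pairwise intersections coincide, which defines the sunflowers, or $\Delta$-systems, of Erdős and Rado (1960).

**THEOREM 4.** *Assume (1) and Condition 4.*

*(i) If the models form an orthogonal sunflower, then $\mathcal R_n(r_n,L)/(L\sqrt{r_n})\to1$ in probability.*

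*(ii) Otherwise there is a constant $c>0$, independent of the sequence $r_n$, such that $P\{\mathcal R_n(r_n,L)\ge c\}\to1$.*

There is no intermediate rate, and the criterion is easy to apply.

- Two nested models always fall under (i).
- Two nonnested models fall under (i) exactly when they are orthogonal after their intersection is partialled out.
- A baseline model augmented by any one of several mutually orthogonal blocks, each orthogonal to the baseline, falls under (i).
- Any family containing three nested models falls under (ii). This includes all-subset selection for $d\ge2$, even with independent Gaussian regressors.

Some support condition is necessary. If the regressors are indicators of disjoint groups, all-subset selection offers only zero or the group mean at each point. Its ideal risk is then that of a nested pair.

## 6. CONCLUDING REMARKS

Assumptions on the preference region play different roles for different candidates. For an orthogonal sunflower, or a pair of smoothers as in Section 4, they are unnecessary for consistency. Over functions of bounded norm, one estimator is consistent whenever the ideal selection is, and the exact price of dropping the assumptions is the passage from $r$ to $L\sqrt r$. For every other family covered by Theorem 4, some further assumption is needed even for consistency.

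The least favorable functions are rough, so the lower bounds leave room for better rates under smoothness. Our results concern linear candidates, Gaussian errors of known variance, and risk at the design points. We have not treated candidates with data-driven tuning, or prediction at new points.

## APPENDIX

**Proof of Theorem 1.** Let $u=f-S_0f$ and $g_j=E\hat g_j=T_ju$, so candidate $j$ has bias $g_j-u$. Fix an assignment $k(i)\in\{1,\dots,M\}$. For an array $h$, write

$$h_*(i)=h_{k(i)}(i),\qquad W(h)=\frac1n\sum_i\sum_{j\ne k(i)}h_j(i)^2 .$$

Put $B=\|g_*-u\|^2$ and $V=n^{-1}\sum_i\operatorname{Var}\hat f_{k(i)}(i)$, so that $E\|\hat f_*-f\|^2=B+V$. Condition 2 gives $\|s_*\|^2\le V$ and $E\|S_0\varepsilon\|^2\le V$. Condition 1 and the identity $\|u\|^2-\|g_*\|^2=2\langle u,u-g_*\rangle-B$ give

$$W(g)\le\Gamma:=(1+\delta)\|u\|^2-\|g_*\|^2\le2\|u\|\sqrt B+\delta\|u\|^2. \tag{A.1}$$

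Define, coordinatewise, $\tau_j=(|\hat g_j-g_j|-ts_j)^+$ and $\tau=(\sum_j\tau_j^2)^{1/2}$. With $\varphi$ the standard normal density, $2\int_0^\infty x^2\varphi(x+t)\,dx\le e^{-t^2/2}$. Moreover,

$$\sum_j\|s_j\|^2=E\sum_j\|T_j(I-S_0)\varepsilon\|^2\le2\sigma^2 .$$

Therefore

$$E\|\tau\|^2\le2\sigma^2e^{-t^2/2}. \tag{A.2}$$

*Selection.* At a point where $j=\hat j(i)$ differs from $k=k(i)$, the rule gives $|\hat g_k|\le|\hat g_j|-2ts_j+2ts_k$. Hence

$$|\hat f_j-\hat f_k|\le|\hat g_j|+|\hat g_k|\le2(|\hat g_j|-ts_j)+2ts_k\le2|g_j|+2\tau+2ts_k. \tag{A.3}$$

By Minkowski's inequality and (A.1),

$$R(\hat f_t^S;f)^{1/2}\le2\sqrt\Gamma+\sqrt{B+V}+2t\sqrt V+2(E\|\tau\|^2)^{1/2}. \tag{A.4}$$

*Combination.* We use the shrinkage property of soft thresholding under bounded noise, as in Donoho (1995). Clip the noise $\hat g_j-g_j$ to $[-ts_j,ts_j]$, add it to $g_j$, and soft threshold at $ts_j$. Call the result $\bar g_j$. Coordinatewise, $\bar g_j$ lies between $0$ and $g_j$, and

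$$|\bar g_j-g_j|\le2ts_j,\qquad|\bar g_j-\tilde g_j|\le\tau_j .$$

In particular, $\bar W:=W(\bar g)\le W(g)\le\Gamma$. The adjoint form of Condition 1 is

$$\|\ell(h)\|^2\le(1+\delta)^{-1}\sum_j\|h_j\|^2. \tag{A.5}$$

It follows that $\|\ell(\tilde g)-\ell(\bar g)\|\le\|\tau\|$. From the definition of $m$, also $\|m(\tilde g)-m(\bar g)\|\le2\|\tau\|$.

At each point, $|m(h)-h_k|\le\max_{j\ne k}|h_j|$. To see this, assume by symmetry that $h_k\ge0$. Then $m(h)-h_k$ is the difference of $\max_jh_j^+-h_k$ and $\max_jh_j^-$, and both lie in $[0,\max_{j\ne k}|h_j|]$. Consequently

$$\|m(\bar g)-u\|\le\sqrt{\bar W}+2t\sqrt V+\sqrt B. \tag{A.6}$$

Next, expanding the square and using (A.5),

$$\|\ell(\bar g)-u\|^2\le(1+\delta)\|\ell(\bar g)-u\|^2\le(1+\delta)\|u\|^2-\sum_j\{2\langle g_j,\bar g_j\rangle-\|\bar g_j\|^2\}.$$

At point $i$, we bound $2g_j\bar g_j-\bar g_j^2$ below by $\bar g_j^2$ for $j\ne k(i)$, and by $g_j^2-4t^2s_j^2$ for $j=k(i)$. This yields

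$$\|\ell(\bar g)-u\|^2\le\Gamma-\bar W+4t^2V. \tag{A.7}$$

Now $\hat f_t^C-f=S_0\varepsilon+\frac12(m(\tilde g)-u)+\frac12(\ell(\tilde g)-u)$, and $\frac12(\sqrt{\bar W}+\sqrt{\Gamma-\bar W})\le\sqrt{\Gamma/2}$. Thus (A.6) and (A.7) give

$$R(\hat f_t^C;f)^{1/2}\le\sqrt{\Gamma/2}+\tfrac12\sqrt B+(1+2t)\sqrt V+\tfrac32(E\|\tau\|^2)^{1/2}. \tag{A.8}$$

Finally, take $k$ to be the ideal assignment. Then $B+V=R^*(f)$ and $\Gamma\le2\Delta$, and the theorem follows from (A.2), (A.4), and (A.8). ∎

**Proof of Corollary 1.** Let $\hat h_t$ be the combined estimator computed from $Y+\varepsilon'$. Apply (A.8) with the assignment that is ideal at variance $\sigma^2$. Doubling the variance doubles $V$ and leaves $B$ and $\Gamma$ unchanged, so $R(\hat h_t;f)^{1/2}\le\sqrt\Delta+\sqrt2A_t$.

Let $N=\lceil\sqrt{2\log(e+n)}\rceil$, and fix $t=\lceil\sqrt{2\log(e+\sigma^2/\bar R)}\rceil\le N$. Define, with $0/0=0$,

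$$\zeta=\max_{1\le t'\le N}\frac{|\langle\varepsilon-\varepsilon',\hat h_{t'}-\hat h_t\rangle|}{\|\hat h_{t'}-\hat h_t\|}.$$

Since $\varepsilon-\varepsilon'$ is independent of $Y+\varepsilon'$, we have $E\zeta^2\le2\sigma^2N/n$. Put $a=\|\hat f^C-f\|$ and $b=\|\hat h_t-f\|$. The choice of $\hat f^C$ implies $a^2-b^2\le2\zeta(a+b)$, so $a\le b+2\zeta$.

Our value of $t$ satisfies $\sigma e^{-t^2/4}\le\sqrt{\bar R}$. Also, $x\log(e+\sigma^2/x)$ is increasing and $\bar R\ge\sigma^2/n$. Hence both $A_t^2$ and $\sigma^2N/n$ are at most an absolute constant times $\bar R\log(e+\sigma^2/\bar R)$. ∎

The lower bounds use two elementary facts about Bayes risks.

**LEMMA 1.** *Let $F$ be a random regression vector with Bayes risk $\mathcal B$. For any fixed vector $f^0$,*

$$\inf_{\hat f}\sup_{f\in\Theta}R(\hat f;f)\ge\mathcal B-8\{P(F\notin\Theta)\,E\|F-f^0\|^4\}^{1/2}.$$

**Proof.** Put $D=\|F-f^0\|^2$. Project any estimator $\hat f$ on the ball of radius $\sqrt K$ about $f^0$. This does not increase the loss when $D\le K$, and the new loss never exceeds $4\max(K,D)$. Therefore

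$$\mathcal B\le\sup_\Theta R(\hat f;f)+4KP(F\notin\Theta)+4ED^2/K .$$

Optimize over $K>0$. ∎

**LEMMA 2.** *Let $H$ be Bernoulli with mean $\alpha\le1/2$, and observe $Y=\mu+\kappa H+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$. The Bayes risk for $\mu+\kappa H$ is at least $\alpha\kappa^2/(1+2\alpha e^{\kappa^2/\sigma^2})$.*

**Proof.** Let $\Lambda$ be the likelihood ratio of $H=1$ to $H=0$. Then

$$E\operatorname{Var}(H\mid Y)=E[H\,P(H=0\mid Y)]=\alpha E\Big[\big(1+\tfrac{\alpha}{1-\alpha}\Lambda\big)^{-1}\Bigm|H=1\Big].$$

Apply Jensen's inequality, using $E[\Lambda\mid H=1]=e^{\kappa^2/\sigma^2}$. ∎

**Proof of Theorem 2.** On $\Theta$ we have $\Delta\le L\sqrt{r_n}+\delta L^2/2$ and, for large $n$, $\bar R\le2r_n$. Corollary 1 gives the upper bound.

For the lower bound, fix $0<\gamma<1$ and put $\alpha=\sqrt{r_n}/L$. Let $F(i)=\gamma Lv(i)(1-H_i)$, where the $H_i$ are independent Bernoulli variables with mean $\alpha$. Then $\|F\|\le L$.

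Write $F=(1-\alpha)\gamma Lv+\xi$. The entries of $\xi$ are independent and centered, with variances at most $\alpha L^2v(i)^2$. By Condition 1, the operator norm of $S_j$ is at most 4, so $c_i=(S_j^\top S_j)_{ii}\le16$. For $j=1,2$, the Cauchy–Schwarz inequality and Condition 3 give

$$E\|S_j\xi\|^2\le\frac{\alpha L^2}{n}\sum_iv(i)^2c_i\le4\alpha L^2\|v\|_4^2\{n^{-1}\operatorname{tr}S_j^\top S_j\}^{1/2}=o(r_n).$$

Use candidate 1 where $H_i=0$ and candidate 2 where $H_i=1$. The biases at these two kinds of points are the entries of

$$-\alpha\gamma Lv+(1-\alpha)\gamma L(S_1v-v)+S_1\xi\qquad\text{and}\qquad(1-\alpha)\gamma LS_2v+S_2\xi,$$

respectively. The average variance is $o(r_n)$. Thus $\sqrt{R^*(F)}\le(\gamma+o_p(1))\sqrt{r_n}$, and $P(F\in\Theta)\to1$.

With $f^0=\gamma Lv$, we have $E\|F-f^0\|^4\le L^4(\alpha^2+\alpha\|v\|_4^4/n)=O(\alpha^2)$. Lemma 1 therefore gives $\mathcal R_n\ge\mathcal B-o(\alpha)$. The pairs $(F(i),Y_i)$ are independent. Applying Lemma 2 at the points with $|v(i)|\le K$,

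$$\mathcal B\ge\alpha\gamma^2L^2\,\frac{1-\|v\|_4^4/K^2}{1+2\alpha e^{L^2K^2/\sigma^2}} .$$

Divide by $\alpha L^2=L\sqrt{r_n}$. Then let $n\to\infty$, $K\to\infty$, and $\gamma\to1$, in that order. ∎

**Proof of Theorem 3.** Use the notation of the proof of Theorem 1, with $k$ the ideal assignment for absolute loss. A normal variable with mean $b$ and standard deviation $s$ has absolute mean at least $\max(|b|,s\sqrt{2/\pi})$. Hence $\|u-g_*\|_1\le R_1^*$ and, by Condition 2, $\|s_*\|_1\le\sqrt{\pi/2}\,R_1^*$. In place of (A.1) we have

$$\frac1n\sum_i\sum_{j\ne k(i)}|g_j(i)|\le\|u\|_1-\|g_*\|_1\le R_1^* .$$

Averaging (A.3) and using (A.2),

$$E\|\hat f_t^S-f\|_1\le(3+t\sqrt{2\pi})R_1^*+2\sqrt2\,\sigma e^{-t^2/4}.$$

This proves the upper bound.

For the last assertion, take $S_0=S_1=0$ and $S_2=I$. Let $f$ have one nonzero entry, of height $b=\sigma\sqrt{\log n}$, at a uniformly random position. Then $R_1^*\le\sigma/n$. If $\|\hat f-f\|_1<b/(2n)$, the largest entry of $\hat f$ identifies the position. The mutual information between the position and $Y$ is at most $b^2/(2\sigma^2)=(\log n)/2$. By Fano's inequality, identification fails with probability at least $1/2-o(1)$. Every estimator therefore has average risk at least $(1/4-o(1))\sigma\sqrt{\log n}/n$. ∎

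The next lemma supplies the mixing probabilities for the prior in Theorem 4(ii).

**LEMMA 3.** *Assume Condition 4, and let $q^\top w>0$. There are $K<\infty$ and a neighborhood of $q$ such that, for each $q'$ in that neighborhood, some measurable $\phi:\mathbb R^d\to[0,K]$ satisfies*

$$E[\phi(Z)(q'^\top Z)Z]=w .$$

**Proof.** The vectors $E[\phi(Z)(q^\top Z)Z]$, with $\phi$ bounded and nonnegative, form a convex cone $\mathcal C$. Suppose $w$ is not an interior point. Then some $h\ne0$ satisfies $h^\top w\le0$ and $h^\top c\ge0$ for all $c\in\mathcal C$. The latter property means that $(h^\top Z)(q^\top Z)\ge0$ almost surely. By Condition 4, $h$ is a positive multiple of $q$, which contradicts $q^\top w>0$.

So $w$ is interior. It is therefore the average of $d$ linearly independent vectors $w_l=E[\phi_l(Z)(q^\top Z)Z]$ in $\mathcal C$: take the vertices of a small simplex centered at $w$ in $w+w^\perp$. When $q$ is replaced by a nearby $q'$, these vectors remain a basis, and the coordinates $c_l$ of $w$ in that basis remain positive and bounded. Take $\phi=\sum_lc_l\phi_l$. ∎

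**Proof of Theorem 4.** After a linear change of coordinates, $\Sigma=I$. Let $P_j$ be the Euclidean projection on $\mathcal V_j$, for $0\le j\le M$. The sample second moment matrix satisfies $\hat\Sigma=I+O_p(n^{-1/2})$.

*Part (i).* Let $S_0$ be the least squares projection for $\mathcal V_0$. Sending $(\beta^\top Z_i)_{i\le n}$ to $\hat\Sigma^{1/2}\beta$ is an isometry on the column space of the design. It carries $S_j$ to the Euclidean projection on $\hat\Sigma^{1/2}\mathcal V_j$, which equals $P_j+O_p(n^{-1/2})$. Since $\sum_{j\ge1}(P_j-P_0)$ is a projection, Conditions 1 and 2 hold with probability tending to one, with $T_j=S_j-S_0$ and $\delta=O_p(n^{-1/2})$.

The models are distinct, so after relabeling there is a unit vector $\beta\in\mathcal V_1\ominus\mathcal V_0$. It satisfies $P_2\beta=0$. Normalize $(\beta^\top Z_i)_{i\le n}$ to obtain $v$. Then $S_1v=v$ and $\|S_2v\|=O_p(n^{-1/2})$. The norm $\|v\|_4$ converges almost surely, and $\operatorname{tr}S_j^\top S_j\le d$.

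By (1), every subsequence has a further subsequence along which the hypotheses of Theorem 2 hold almost surely. This proves (i).

*Part (ii).* We first construct $\theta\in\mathbb R^d$ and a random index $J$, jointly distributed with $Z$, such that $U=(P_J\theta)^\top Z$ satisfies

$$E[UZ]=\theta,\qquad E\operatorname{Var}(U\mid Z)>0. \tag{A.9}$$

Thus $U$ always equals one of its own population fits, but its value is not determined by $Z$.

*Case 1: two projections, say $P_1$ and $P_2$, do not commute.* Then $Q=P_1P_2P_1$ has an eigenvalue $\rho^2$ with $0<\rho<1$. Otherwise $G=(I-P_1)P_2P_1$ would satisfy $G^\top G=Q-Q^2=0$, making $P_2P_1=Q$ symmetric.

Let $a\in\mathcal V_1$ be a corresponding unit eigenvector, and put $b=P_2a/\rho$. Then $|b|=1$, $a^\top b=\rho$, and $P_1b=\rho a$. Define

$$q=\rho a-b,\qquad w=\frac{a-\rho b}{1-\rho^2}.$$

These satisfy $q^\top w=\rho>0$, $P_1w=a$, and $P_2w=0$. For small $\eta>0$, Lemma 3 provides $\phi$ for $q'=q+\eta a$, with $\eta\phi<1$. Put $\theta=b+\eta w$, so that $P_2\theta=b$ and $P_1\theta=b+q'$. Given $Z$, let $J=1$ with probability $\eta\phi(Z)$ and $J=2$ otherwise. Then

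$$E[UZ]=b+\eta E[\phi(Z)(q'^\top Z)Z]=\theta .$$

Because $w\ne0$, the product $\phi(Z)q'^\top Z$ is nonzero with positive probability. This gives the second part of (A.9).

*Case 2: all the projections commute.* Each model is then spanned by part of one orthonormal basis. The family is not a sunflower, so some basis vector $a$ lies in two models but not in all. Say $a\in\mathcal V_1\cap\mathcal V_2$ and $a\perp\mathcal V_3$. Since $\mathcal V_1\ne\mathcal V_2$, we may exchange their labels so that another basis vector $b$ lies in $\mathcal V_1$ and is orthogonal to $\mathcal V_2$.

Put $\theta=a+b$ and $q_j=P_j\theta-\theta$. Then $q_1=0$, $q_2=-b$, and $q_3\in\{-a,-a-b\}$. For $w=2a-b$, we have $q_2^\top w>0$ and $q_3^\top(-w)>0$. Lemma 3 gives bounded nonnegative functions with

$$E[\phi_2(Z)(q_2^\top Z)Z]=w,\qquad E[\phi_3(Z)(q_3^\top Z)Z]=-w .$$

Choose $\eta>0$ with $\eta(\phi_2+\phi_3)<1$. Given $Z$, let $J=2$ with probability $\eta\phi_2(Z)$, $J=3$ with probability $\eta\phi_3(Z)$, and $J=1$ otherwise. Then $E[UZ]=\theta+\eta w-\eta w=\theta$, and the second part of (A.9) follows as in Case 1.

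*Conclusion.* Rescaling $\theta$ preserves (A.9), so assume $EU^2<L^2$. Attach indices $J_i$ to the design so that the pairs $(Z_i,J_i)$ are i.i.d. copies of $(Z,J)$, and put $F(i)=(P_{J_i}\theta)^\top Z_i$.

By (A.9) and the fourth moment condition, $n^{-1}\sum_iF(i)Z_i=\theta+O_p(n^{-1/2})$. The coefficient vector of $S_jF$ is therefore $P_j\theta+O_p(n^{-1/2})$ for every $j$. Using candidate $J_i$ at point $i$ gives average squared bias $O_p(1/n)$ and average variance at most $Md\sigma^2/n$. Hence $R^*(F)=O_p(1/n)$. Also $\|F\|^2\to EU^2<L^2$ almost surely, so $P(F\notin\Theta)\to0$.

Apply Lemma 1 conditionally on the design, with $f^0=0$. The conditional probability of $F\notin\Theta$ is $o_p(1)$, and $\|F\|^2\le|\theta|^2n^{-1}\sum_i|Z_i|^2$. The correction term in the lemma is thus $o_p(1)$. The conditional Bayes risk is an average of i.i.d. integrable terms, and it converges to

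$$2c:=E\operatorname{Var}(U\mid Z,U+\varepsilon).$$

This limit is positive: by (A.9), $U$ is nondegenerate given $Z$ with positive probability, and the Gaussian likelihood is everywhere positive. Therefore $P\{\mathcal R_n(r_n,L)\ge c\}\to1$. ∎
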